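\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\BFD}{\mathrm{D}}
\newcommand{\BFR}{\mathrm{R}}
\newcommand{\BFM}{\mathrm{M}}
\newcommand{\BFL}{\mathrm{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\XG}{\mathcal{G}}
\newcommand{\NOR}{\mathrm{NOR}}
\newcommand{\FPE}{\textsc{FixedPoints}}
\newcommand{\FPT}{\FPE_{\mathrm{T}}}
\newcommand{\FPF}{\FPE_{\mathrm{F}}}
\newcommand{\FPC}{\FPE_{\mathrm{C}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the Fixed-Point Existence Dichotomies
for Boolean Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
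Kosub determined the complexity of deciding whether a boolean dynamical system
has a fixed point, when the local transition functions come from a Post class
$\F$ and the network from a minor-closed graph class $\XG$. For functions given
by lookup tables, the problem is $\NP$-complete if $\F$ contains all self-dual
functions and $\XG$ contains all planar graphs, and is solvable in polynomial
time otherwise. For formulas or circuits over a finite basis of $\F$, the same
holds with stars in place of planar graphs. We give a short proof of both
theorems. Its main step turns any set of boolean constraints into a self-dual
system on the incidence graph of the constraints, without adding a vertex or an
edge. A grid of constraints gives the first hardness result, and a single
constraint gives the second.
\end{abstract}

\section{Introduction}

{\em Background on fixed points.}
In a boolean dynamical system, each vertex of a graph holds one bit and
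recomputes it from the bits in its closed neighborhood. A fixed point is a
configuration in which no vertex would change its bit. Deciding whether there is
one is $\NP$-complete in general, but it is easy for some kinds of local
functions and for some kinds of graphs. Kosub \cite{kosub} located the boundary
for all function classes closed under composition and all graph classes closed
under taking minors. The hard cases arise from self-dual functions, which must be
combined with planar graphs if functions are given by tables, and with stars if
they are given by formulas or circuits.

Most of the work in his proof lies in the two hardness results. Self-dual
functions treat $0$ and $1$ alike, so a reduction has no constants at its
disposal, and it must compensate for this without leaving the graph class.

\medskip\noindent
{\em Contributions of the paper.}
We reprove both dichotomies in full (Theorems~\ref{thm:tables}
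and~\ref{thm:succinct}). The proof rests on the following rule for the incidence
graph of a set of constraints:
\begin{quote}
A constraint vertex reads its variables relative to its own state. A variable
vertex checks that all its neighbors have the same state.
\end{quote}
Both checks are invariant under exchanging $0$ and $1$, and they can all be
passed exactly when the constraints are satisfiable (Lemma~\ref{lem:incidence}).
The argument of \cite{kosub} is thereby shortened in three places.
\begin{itemize}
\item {\em Planar networks.} The original proof starts from planar 3SAT
\cite{lichtenstein}, computes an embedding, and replaces variables by cycles. A
second reduction then adds a vertex for each edge to make the functions
self-dual. We write an ordinary CNF as a grid of constraints and apply the rule.
No hardness result for planar graphs is needed.
\item {\em Stars.} The original proof uses a separate two-stage reduction and an
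induction over clauses to build formulas over the self-dual basis. We apply the
same rule to one constraint, and obtain the formula by substituting gate for gate.
\item {\em Tractable cases.} One dynamic program on the boolean states replaces
the translation into a constraint satisfaction problem over a large domain.
Post's completeness criterion replaces his lattice of all closed classes, and the
Graph Minor Theorem is not used.
\end{itemize}
We quote four general results: Cook's theorem, Post's criterion, the treewidth
bound for graphs excluding a planar minor, and an algorithm for finding tree
decompositions. The treewidth bound is the deepest of them and is also used in
\cite{kosub}. Only the dichotomy for tables needs it (Remark~\ref{rem:layers}).

\medskip\noindent
{\em Related work.}
The theorems are Kosub's. So are two devices that we keep: a vertex enforces a
condition by flipping its state when the condition fails, and reference bits that
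are forced to agree stand in for a constant. A reference bit is also the idea
behind the textbook reduction from satisfiability to not-all-equal
satisfiability. Our contribution is the placement of these bits on the constraint
vertices themselves, which leaves the graph unchanged and lets one reduction serve
both theorems.

The monotone and linear cases go back to Barrett et al.\ \cite{barrett}. Homan and
Kosub \cite{homan-kosub} classify the counting problem, using subdivision vertices
as reference bits in one of their reductions. Drobyshev and Bokov
\cite{drobyshev-bokov} classify the existence of cycles of a fixed length at least
two on unrestricted networks.

The planar hardness result could also be derived from the $\NP$-completeness of
two-colorable perfect matching in planar cubic graphs, stated by Schaefer
\cite{schaefer} and proved in \cite{eggemann,demaine}, since ``exactly one
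neighbor has my color'' is a symmetric local condition. This moves the work
into the cited theorem: the proof in \cite{demaine} uses clause, negation,
degree-reduction and crossover gadgets. It also does not cover stars.

Our remaining tools are standard. The grid is the usual tableau encoding of a
computation. Replacing a constant by a variable in a formula of logarithmic depth
is a technique of Lewis \cite{lewis}. Dynamic programming over the neighborhoods
of bags is familiar from graphical games \cite{daskalakis}; see \cite{lampis-lu}
for recent improvements of its exponent.

\section{The Dynamical Systems Framework}

{\em Dynamical systems.}
Graphs are finite, simple and undirected, and $N[v]$ consists of the vertex $v$
and its neighbors. A {\em boolean dynamical system} $S$ is a graph $G=(V,E)$,
called its {\em network}, together with a {\em local transition function}
$f_v:\{0,1\}^{N[v]}\to\{0,1\}$ for each $v\in V$. A {\em configuration} is a
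vector $x\in\{0,1\}^V$, and $x_v$ is the {\em state} of $v$. We write $f_v(x)$ for
the value of $f_v$ on the restriction of $x$ to $N[v]$.

\medskip\noindent
{\em Fixed points.}
A configuration $x$ is a {\em fixed point} if every vertex $v$ satisfies its
{\em equation}
\[ x_v=f_v(x). \]
Such a configuration is unchanged whichever vertices are updated, so we need not
specify an update schedule.

\section{The Analysis Framework}

{\em Post classes.}
A {\em Post class} is a set of boolean functions that contains the projections and
is closed under composition. A {\em basis} of the class is a finite set that
generates it. Besides the class $\BF$ of all boolean functions, we need five Post
classes:
\begin{itemize}
\item $\BFR_0$ and $\BFR_1$, where $f\in\BFR_b$ means $f(b,\dots,b)=b$;
\item $\BFM$, the monotone functions;
\item $\BFL$, the linear functions $a_0\oplus a_1x_1\oplus\dots\oplus a_nx_n$;
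\item $\BFD$, the self-dual functions, which satisfy
$f(\overline{x})=\overline{f(x)}$, where the bar complements every bit.
\end{itemize}
Post's {\em completeness criterion} \cite{post} says that a set of boolean
functions generates $\BF$ if and only if it is contained in none of these five
classes.

A self-dual function $g(z,x)$ satisfies $g(1,x)=\overline{g(0,\overline{x})}$.
Hence:
\begin{equation}\label{eq:half}
\text{two self-dual functions of $(z,x)$ that agree for $z=0$ are equal.}
\end{equation}

\begin{proposition}\label{prop:post}
Every Post class $\F$ contains $\BFD$ or is contained in one of $\BFR_0$,
$\BFR_1$, $\BFM$, $\BFL$.
\end{proposition}

\begin{proof}
Let $\F$ be contained in none of the four. If $\F\not\subseteq\BFD$, then
$\F=\BF$ by the criterion. So let $\F\subseteq\BFD$, and let $g(z,x)$ be
self-dual. The constant $0$ is not self-dual, so by the criterion some formula
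over $\F\cup\{0\}$ computes $g(0,x)$. Replace each constant $0$ in it by $z$. The
resulting function belongs to $\F$, hence is self-dual, and it agrees with $g$ for
$z=0$. By \eqref{eq:half} it is $g$.
\end{proof}

\noindent
{\em Graph minor classes.}
A {\em minor} of $G$ is obtained from a subgraph of $G$ by contracting edges. A
class $\XG$ is {\em minor-closed} if it contains all minors of its members. In
that case, a graph $X\notin\XG$ is not a minor of any member of $\XG$.

A {\em tree decomposition} of $G$ is a tree $T$ with a {\em bag} $B_t\subseteq V$
at each node $t$, such that the nodes whose bags contain a given vertex $v$ form a
nonempty subtree $T_v$, and $T_u$ meets $T_v$ whenever $u$ and $v$ are adjacent.
Its {\em width} is $\max_t|B_t|-1$. Robertson and Seymour \cite{rs} proved that
for every planar graph $X$ there is a $k$ such that all graphs without $X$ as a
minor have a tree decomposition of width at most $k$. For fixed $k$, Bodlaender's
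algorithm \cite{bodlaender} finds such a decomposition in linear time whenever
one exists.

The graphs with a vertex cover of size one are the subgraphs of the {\em stars}
$K_{1,r}$. A minor-closed class therefore contains all of them if and only if it
contains all stars.

\section{Islands of Tractability for Fixed-Point Existence}

Fix a Post class $\F$ and a graph class $\XG$.

\medskip
\noindent
\begin{tabular}{p{.14\linewidth}p{.78\linewidth}}
\textsl{Problem:} & $\FPE(\F,\XG)$\\
\textsl{Input:} & A boolean dynamical system $S$ with network in $\XG$ and all
local transition functions in $\F$\\
\textsl{Question:} & Is some configuration a fixed point of $S$?
\end{tabular}

\medskip
\noindent
The subscripts T, F and C indicate that the functions are given by lookup tables,
formulas and circuits, respectively. Formulas and circuits are over an arbitrary
fixed basis of $\F$. We write $|S|$ for the length of the input. In each
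representation the functions can be evaluated in polynomial time, so all three
problems are in $\NP$. Our reductions start from the satisfiability problem for
formulas in conjunctive normal form (CNFs), which is $\NP$-complete \cite{cook}.
We assume that a CNF has at least one clause and no empty clause.

\subsection{Local Transition Functions Given by Lookup Tables}

\begin{theorem}[Kosub]\label{thm:tables}
Let $\F$ be a Post class and $\XG$ a minor-closed graph class. The problem
$\FPT(\F,\XG)$ is $\NP$-complete if $\F\supseteq\BFD$ and $\XG$ contains all
planar graphs. In every other case it is solvable in polynomial time.
\end{theorem}

The proof is assembled at the end of this subsection. We state its ingredients in
a form that also serves for formulas and circuits.

\medskip\noindent
{\em Tractable systems.}
We restrict first the functions and then the networks.

\begin{proposition}\label{prop:easy}
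If $\F$ is a Post class with $\F\not\supseteq\BFD$, then $\FPE(\F,\XG)$ is
solvable in polynomial time, for every $\XG$ and in all three representations.
\end{proposition}

\begin{proof}
We go through the cases of Proposition~\ref{prop:post}. If $\F\subseteq\BFR_b$,
then $(b,\dots,b)$ is a fixed point. If $\F\subseteq\BFM$, then iterating
$x\mapsto(f_v(x))_{v\in V}$ from $(0,\dots,0)$ gives a nondecreasing sequence,
which ends in a fixed point. If $\F\subseteq\BFL$, find the coefficients of each
$f_v$ by evaluating it at the zero vector and the unit vectors, and solve the
equations by Gaussian elimination modulo $2$.
\end{proof}

\begin{lemma}\label{lem:dp}
Fix a planar graph $X$. For systems $S$ whose network has no minor $X$, the
existence of a fixed point can be decided in time $2^{O(\Delta)}|S|^{O(1)}$ in all
three representations, where $\Delta$ is the maximum degree of the network.
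\end{lemma}

\begin{proof}
Compute a rooted tree decomposition of width at most $k$, where $k$ depends only
on $X$, and put $A_t=\bigcup_{v\in B_t}N[v]$. The nodes $t$ with $u\in A_t$ form
the set $\bigcup_{v\in N[u]}T_v$. This set is connected, since each of these
subtrees meets $T_u$.

Work from the leaves to the root. At node $t$, keep those assignments
$A_t\to\{0,1\}$ that satisfy the equations of all $v\in B_t$ and, for each child
$s$, agree on $A_t\cap A_s$ with some assignment kept at $s$. The time bound
follows from $|A_t|\le(k+1)(\Delta+1)$.

If there is a fixed point, all its restrictions are kept. Conversely, if an
assignment is kept at the root, we can descend the tree and choose at each node a
kept assignment that agrees with the choice at its parent. By connectedness, these
choices combine into one configuration. It satisfies every equation, because every
vertex lies in a bag.
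\end{proof}

\noindent
{\em Intractable systems.}
A {\em constraint system} $\Phi$ consists of finitely many boolean variables and
finitely many constraints. Each constraint is an arbitrary condition on the values
of a set of variables, its {\em scope}. The {\em incidence graph} of $\Phi$ has
the variables and the constraints as vertices, and joins each constraint to the
variables in its scope.

We define a dynamical system $S(\Phi)$ on this graph. Each vertex has a test:
\begin{itemize}
\item a variable $v$ passes if all its neighbors have the same state;
\item a constraint $c$ passes if it is satisfied by giving each variable $v$ in
its scope the value $x_v\oplus x_c$.
\end{itemize}
For every vertex $w$, let
\[
f_w(x)=\begin{cases}
x_w & \text{if $w$ passes its test,}\\
\overline{x_w} & \text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:incidence}
All local transition functions of $S(\Phi)$ are self-dual, and $S(\Phi)$ has a
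fixed point if and only if $\Phi$ is satisfiable.
\end{lemma}

\begin{proof}
Complementing all states changes the outcome of no test, so it complements each
$f_w$. This is self-duality.

The fixed points are the configurations in which all vertices pass. A solution of
$\Phi$ becomes such a configuration when every constraint is given state $0$.
Conversely, let $x$ be a fixed point. Assign to each variable $v$ the value
$x_v\oplus x_c$, where $c$ is a neighbor of $v$ (or any value, if $v$ is
isolated). Since $v$ passes, this value does not depend on the choice of $c$.
Since every constraint passes, the assignment solves $\Phi$.
\end{proof}

\begin{theorem}\label{thm:grid}
For self-dual functions given by lookup tables, fixed-point existence is
$\NP$-complete on subgraphs of the square grid, and hence on planar networks.
\end{theorem}

\begin{proof}
Let $H=C_1\land\dots\land C_m$ be a CNF in the variables $y_1,\dots,y_n$. We build
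a constraint system $\Phi$ in which row $i$ carries the value of $y_i$ and column
$j$ evaluates $C_j$. For $1\le i\le n$ and $1\le j\le m$ there is a constraint
$c_{i,j}$ on the four variables surrounding it:
\[
\begin{array}{ccccc}
 & & q_{i-1,j} & & \\
 & & | & & \\
p_{i,j-1} & \text{---} & c_{i,j} & \text{---} & p_{i,j}\\
 & & | & & \\
 & & q_{i,j} & &
\end{array}
\]
It requires
\[
p_{i,j}=p_{i,j-1}
\qquad\text{and}\qquad
q_{i,j}=q_{i-1,j}\lor[\,\text{setting $y_i$ to $p_{i,j}$ satisfies $C_j$}\,],
\]
where the bracket is $1$ if this setting makes a literal of $C_j$ true and $0$
otherwise. In addition, it requires $q_{0,j}=0$ if $i=1$, and $q_{n,j}=1$ if $i=n$.

The first equations say that the variables $p_{i,j}$ of row $i$ have a common
value $a_i$. Given this, the conditions in column $j$ can be met exactly when
$(a_1,\dots,a_n)$ satisfies $C_j$. So $\Phi$ is satisfiable if and only if $H$ is.

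Placing $c_{i,j}$ at $(2i,2j)$, $p_{i,j}$ at $(2i,2j+1)$ and $q_{i,j}$ at
$(2i+1,2j)$ shows that the incidence graph is a subgraph of the grid. Thus
$S(\Phi)$ has $O(nm)$ tables with at most $2^5$ entries each, and it can be
computed in polynomial time. Now apply Lemma~\ref{lem:incidence}.
\end{proof}

\noindent
{\em Assembling the dichotomy.}

\begin{proof}[Proof of Theorem~\ref{thm:tables}]
Theorem~\ref{thm:grid} gives the hard case, and Proposition~\ref{prop:easy} covers
$\F\not\supseteq\BFD$. In the remaining case some planar graph $X$ is not in
$\XG$, so Lemma~\ref{lem:dp} applies. Its running time is polynomial, because the
input contains a table with $2^{\Delta+1}$ entries.
\end{proof}

\subsection{Local Transition Functions Given by Formulas or Circuits}

\begin{theorem}[Kosub]\label{thm:succinct}
Let $\F$ be a Post class and $\XG$ a minor-closed graph class. The problems
$\FPF(\F,\XG)$ and $\FPC(\F,\XG)$ are $\NP$-complete if $\F\supseteq\BFD$ and
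$\XG$ contains all graphs with a vertex cover of size one. In every other case
both are solvable in polynomial time.
\end{theorem}

The algorithms are already in place. For hardness we apply
Lemma~\ref{lem:incidence} once more.

\begin{theorem}\label{thm:star}
Let $\F\supseteq\BFD$ be a Post class. For formulas over any fixed basis of $\F$,
fixed-point existence is $\NP$-complete on stars.
\end{theorem}

\begin{proof}
Regard a CNF $H$ as a constraint system $\Phi$ with a single constraint. Its
incidence graph is a star. By Lemma~\ref{lem:incidence}, it suffices to write the
functions of $S(\Phi)$ as formulas in polynomial time. A leaf always passes its
test, so its formula is a single variable. The function $f(z,x)$ of the center,
where $z$ is the state of the center and $x$ lists the states of the leaves, is
self-dual and satisfies $f(0,x)=\overline{H(x)}$.

Bracket the conjunctions and disjunctions of $H$ as balanced binary trees, and
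express $\land$, $\lor$ and negation by $\NOR$. This gives a $\NOR$-formula for
$\overline{H}$ of depth $O(\log|H|)$. The function
\[ d(z,u,v)=\mathrm{majority}(z,\overline{u},\overline{v}) \]
is self-dual, and $d(0,u,v)=\NOR(u,v)$. Replace every gate $\NOR(\alpha,\beta)$ by
$d(z,\alpha,\beta)$. The new formula computes a self-dual function that agrees
with $f$ for $z=0$, so by \eqref{eq:half} it computes $f$.

Finally, since $d\in\F$, we can replace $d$ by a fixed formula over the given
basis. The depth remains $O(\log|H|)$ and the fan-in is bounded, so the result has
polynomial size and can be written down in polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:succinct}]
Formulas are circuits, so Theorem~\ref{thm:star} gives the hard case of both
problems. Proposition~\ref{prop:easy} covers $\F\not\supseteq\BFD$. In the
remaining case some star $K_{1,r}$ is not in $\XG$. Then all networks in $\XG$
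have maximum degree less than $r$, and Lemma~\ref{lem:dp} with $X=K_{1,r}$ gives
polynomial time.
\end{proof}

\begin{remark}\label{rem:layers}
For $X=K_{1,r}$, the decomposition in Lemma~\ref{lem:dp} can be found without
\cite{rs,bodlaender}. We may take $r\ge2$ and treat each component separately. Let
$L_0,L_1,\dots$ be the layers of a breadth-first search. Contracting
$L_0\cup\dots\cup L_{i-1}$ to one vertex produces a star minor with leaf set
$L_i$, so every layer has fewer than $r$ vertices. The bags $L_i\cup L_{i+1}$,
arranged along a path, form a tree decomposition of width less than $2r$.
\end{remark}

\section{Conclusion}

Self-dual systems can express any boolean constraint system on its own incidence
graph. The two dichotomies differ only in how large a constraint the input can
describe. Tables force scopes of at most logarithmic size, and hardness then comes
from arranging many constraints in a grid. A formula can hold a whole
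satisfiability instance in one constraint, and then a star suffices.

\end{document}
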